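\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bh}{{\bf h}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Kd}{K_\text{dyn}}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{From Tours to a Single Shift:\\ A Short Proof of the Markov Chain Las Vegas Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Savarese, Kakodkar and Ribeiro: the {\em Markov Chain Las Vegas} (MCLV) estimator for Restricted Boltzmann Machines (RBMs) is unbiased and consistent, and its error is controlled by the spectral gap. The proof uses one identity, obtained by deleting the first state of a path. It needs no collapsed chain, renewal theory, ergodic theorem, eigenvector expansion or time reversibility. The two error bounds of the original paper are false as printed. We give RBM counterexamples and prove corrected bounds, based on a second moment estimate that can hold with equality.
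\end{abstract}

\section{Introduction}
Energy-based generative models are easy to write down and hard to normalize. An RBM with parameters $\bW=(\bW',{\bf b},{\bf a})$ gives a state $\bx=(\bv,\bh)$ in $\Omega=\{0,1\}^{n_V}\times\{0,1\}^{n_H}$ the probability
\[
\pi(\bx)=\frac{e^{-E(\bx)}}{Z},\qquad
E(\bv,\bh)=-\bv^{\sf T}\bW'\bh-{\bf b}^{\sf T}\bv-{\bf a}^{\sf T}\bh .
\]
Both the partition function $Z$ and the likelihood gradient require sums
\[
F(f)=\sum_{\bx\in\Omega}e^{-E(\bx)}f(\bx)
\]
over exponentially many states. A Markov chain (MC) that is run for a fixed number of steps estimates model averages with a bias that is hard to measure.

\paragraph{The Las Vegas guarantee.}
\citet{SKR} instead start the MC in a stopping set built from the training data, and add up $f$ until the MC comes back to that set. Their main result (their Theorem~3) says that these {\em tours} are finite and yield an unbiased, consistent estimate of $F(f)$, with a tail bound in terms of the spectral gap. They prove it together with a bias bound for tours limited to $K$ steps (their Theorem~1).

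Their proof collapses the stopping set to one state and checks that the new MC is reversible. It then combines the renewal-reward theorem, the ergodic theorem and Kac's theorem. The variance bound is imported from \citet{ARS}, where it rests on an eigenvector formula for return times.

\paragraph{A proof by one shift.}
A stationary path has the same law after its first state is deleted. Comparing the path before and after the deletion gives one identity, eq.~\eqref{eq:shift}. Its expectation is unbiasedness. Its square expresses the second moment of the tour length through a mean hitting time. Its conditional expectation bounds that hitting time directly from the definition of the spectral gap.

\paragraph{Contributions.}
{\bf (1)} We prove the MCLV guarantees in about a page, for every stopping set, every vector-valued $f$ and every finite irreducible MC, reversible or not. The only outside tools are the strong law for i.i.d.\ variables and the Cauchy--Schwarz and Markov inequalities.
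{\bf (2)} Finiteness, unbiasedness and consistency are proved exactly as originally stated. The tail and bias bounds cannot be, because they have counterexamples. We prove corrected versions and account for each change with an example.

\section{MCLV-$K$ Estimation Through One Shift}
We first define tours and state the shift identity. Theorem~\ref{t:K} bounds the bias under a step limit, and Theorem~\ref{t:main}, the main result, removes the limit. The complete proofs are in the appendix.

\paragraph{Preliminaries.}
The parameters $\bW$ are fixed and omitted from the notation. Let $P$ be the transition matrix of an irreducible MC on the finite set $\Omega$ with steady state $\pi$, and write $\pi(g)=\sum_\bx\pi(\bx)g(\bx)$. The {\em spectral gap} $\delta$ is the largest constant such that
\begin{equation}\label{eq:gap}
\delta\,\big(\pi(g^2)-\pi(g)^2\big)\le \pi\big(g\,(g-Pg)\big)\qquad\text{for all } g:\Omega\to\mathbb{R}.
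\end{equation}
The right side equals $\frac12\sum_{\bx,\bx'}\pi(\bx)P(\bx,\bx')(g(\bx)-g(\bx'))^2$. It vanishes only for constant $g$ and is at most twice the variance of $g$, so $0<\delta\le2$. For a reversible MC, \eqref{eq:gap} is the Rayleigh quotient definition of $1-\lambda_2$. The absolute spectral gap is no larger, so our upper bounds also hold with that convention.

Throughout, $f:\Omega\to\mathbb{R}^n$ and $B\ge\max_\bx\Vert f(\bx)\Vert_1$.

\paragraph{Stopping sets and tours.}
A stopping set is any nonempty proper subset $\cS\subset\Omega$. Put
\[
Z_\cS=\sum_{\bx\in\cS}e^{-E(\bx)},\qquad s=\pi(\cS)=Z_\cS/Z .
\]

\begin{definition}[Tour]
For any path $\bX(1),\bX(2),\ldots$ of the MC, starting inside or outside $\cS$, let
\[
\xi=\min\{t\ge1:\bX(t+1)\in\cS\},\qquad
Y=\sum_{t=1}^{\xi}f(\bX(t)),\qquad
I=\one\{\bX(1)\notin\cS\}.
\]
We call $(\bX(1),\ldots,\bX(\xi))$ a {\em tour} when $\bX(1)$ is drawn from $\cS$ with probabilities $e^{-E(\bx)}/Z_\cS$.
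\end{definition}

We write $\EE$ and $p(\cdot)$ for expectations and probabilities over tours, and $\EE_\pi$ for the expectation when $\bX(1)\sim\pi$. Thus $\EE$ is $\EE_\pi$ conditioned on the event $I=0$, which has probability $s$. The stationary path appears only in the analysis and is never simulated.

\paragraph{The shift identity.}
Let $\xi',Y',I'$ be the same three quantities for the path $\bX(2),\bX(3),\ldots$. Then
\begin{equation}\label{eq:shift}
Y=f(\bX(1))+I'Y',\qquad\text{and, taking } f\equiv1,\qquad \xi=1+I'\xi' .
\end{equation}
Indeed, if $\bX(2)\in\cS$, the sum $Y$ has only one term. Otherwise its remaining terms are exactly those of $Y'$.

\subsection{MCLV-$K$ with a Step Limit}
Run $R\ge1$ independent tours, with lengths $\xi^{(r)}$ and sums $Y^{(r)}$. The MCLV-$K$ estimator averages over the tours that finish within $K$ steps:
\[
\hat F^{(K,R)}(f)=\frac{Z_\cS}{|\mathcal C|}\sum_{r\in\mathcal C}Y^{(r)},\qquad \mathcal C=\{r\le R:\xi^{(r)}\le K\}.
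\]
It is defined only when $\mathcal C\ne\emptyset$, so its bias is taken conditionally on this event.

\begin{theorem}[Bias Under a Step Limit]\label{t:K}
Suppose $p(\xi\le K)>0$, and let $\Delta_K=\EE[\xi]-\sum_{k=0}^{K-1}p(\xi>k)$. Then
\[
\big\Vert\EE[\hat F^{(K,R)}(f)\mid\mathcal C\neq\emptyset]-F(f)\big\Vert_1\le Z_\cS B\,\big(\Delta_K+2K\,p(\xi>K)\big).
\]
If we instead average over all $R$ tours, keeping at most the first $K$ terms of each, the bias is at most $Z_\cS B\Delta_K$.
\end{theorem}

The bound printed by \citet{SKR} equals $B(\Delta_K+1)$. We show below that it needs the factor $Z_\cS$, and that it can still fail with this factor when unfinished tours are discarded.

\subsection{MCLV-$K$ Unbiasedness and Error Bound}
Now let $K$ grow until every tour has finished, that is, take $\Kd=\max_{r\le R}\xi^{(r)}$.

\begin{theorem}[Guarantees for Dynamic $K$]\label{t:main}
Almost surely $\Kd$ is finite. The estimator $\hat F=\hat F^{(\Kd,R)}(f)$ satisfies
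\[
\EE[\hat F]=F(f)\quad\text{for every }R\ge1,\qquad \lim_{R\to\infty}\hat F=F(f)\quad\text{almost surely}.
\]
The tour length satisfies
\begin{equation}\label{eq:beta}
\EE[\xi^2]\le\beta:=\frac1s+\frac{2(1-s)}{s^2\delta}\le\frac{2}{s^2\delta},
\end{equation}
and for every $\epsilon>0$,
\begin{equation}\label{eq:tail}
p\big(\Vert\hat F-F(f)\Vert_1\ge\epsilon\big)\le\frac{nZ_\cS^2B^2\beta}{\epsilon^2R}\le\frac{2nB^2Z^2}{\epsilon^2R\,\delta}.
\end{equation}
If the error is measured in the Euclidean norm, the factor $n$ can be dropped.
\end{theorem}

The tail bound printed by \citet{SKR} is
\begin{equation}\label{eq:alpha}
\alpha=\frac{B^2}{\epsilon^2R}\left(\frac{1}{s^2\delta}+1\right).
\end{equation}
Our bound is always less than $2nZ_\cS^2\alpha$. It is at most $nZ_\cS^2\alpha$ when $\delta s(1-s)\le 2s-1$, in particular when $s\ge1/\sqrt2$. The examples below show that the factor $nZ_\cS^2$ is necessary up to an absolute constant. The factor $2$ is already present in the lemma on which the original proof relies \citep[Lemma~2(i)]{ARS}.

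\begin{corollary}[Partition Function]
The mean length of $R$ tours, multiplied by $Z_\cS$, is an unbiased estimate of $Z$ with variance at most $2Z^2/(R\delta)$.
\end{corollary}
This is the case $f\equiv1$, with the variance bounded by \eqref{eq:beta}.

\section{Gradients of Restricted Boltzmann Machines}
For training examples $\bv_1,\ldots,\bv_N$, let $D=\frac1N\sum_{i}\bv_i\,\EE_\pi[\bh\mid\bv_i]^{\sf T}$. The gradient of the average log-likelihood with respect to $\bW'$ is $\pi(f)=F(f)/Z$, where $f(\bv,\bh)=D-\bv\bh^{\sf T}$ has entries in $[-1,1]$. Each entry of $Y$ is then at most $\xi$ in absolute value, so Theorem~\ref{t:main} gives the following.

\begin{corollary}[Gradient Direction]
For this $f$, the average $\frac1R\sum_rY^{(r)}$ has expectation $Z/Z_\cS$ times the gradient, and each of its entries has variance at most $\beta/R$.
\end{corollary}

Dropping reversibility is useful here. RBMs are usually sampled by the alternating Gibbs sweep $P((\bv,\bh),(\bv',\bh'))=\pi(\bv'\mid\bh)\,\pi(\bh'\mid\bv')$. This MC is irreducible with steady state $\pi$, so our results apply to it, although it is in general not reversible on $\Omega$.

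\section{Related Work}
\paragraph{Tour estimators.}
The estimator and the form of its guarantees are due to \citet{SKR}. They build on the super-node tours of \citet{ARS}, who derive unbiasedness from the renewal-reward theorem and bound the variance by expanding in eigenvectors of the collapsed MC. \citet{T18} use the renewal argument for non-backtracking tours. \citet{T20} give a variance bound of the same order for tours on graphs, with constant $3$ where we have $2$.

\paragraph{Return times and hitting times.}
The three facts established in our proof are classical. Equation~\eqref{eq:mean} is the formula of \citet{Kac}, in its version for sums over an excursion. \citet{Douc} give a concise proof of it on general state spaces, by a last-exit decomposition and a passage to the limit. Equation~\eqref{eq:second} is usually obtained by summing the relation between return time and hitting time distributions \citep[Chapter~2]{AF}. For reversible MCs, \eqref{eq:hit} follows from the spectral theory of the MC collapsed or killed at $\cS$ \citep[Chapter~3]{AF}.

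Joining these three arguments is the shortest earlier route to Theorem~\ref{t:main} that we know. Our simplification is to replace all three by the single identity \eqref{eq:shift}. No sum over exit times or tour lengths remains, and there is no second MC whose spectrum must be compared with that of $P$.

The devices also have precedents. It is folklore in ergodic theory that an excursion sum differs from its summand by a coboundary. Squaring a stationary recursion is how \citet{Kingman} bounds waiting times in queues. Poincar\'e inequalities such as \eqref{eq:gap} are used to control hitting times by \citet{CGZ} and \citet{Kulik}.

\section{Exact Results on a Flat RBM}
The following examples explain the corrections and are not used in the proofs. Take $\bW=0$ and let $M=|\Omega|$, so that $\pi$ is uniform, $Z=M$ and $Z_\cS=sM$. The Gibbs sweep then draws independent uniform states. It is reversible with $\delta=1$, and $\xi$ is geometric with mean $1/s$. Fixing $j$ hidden units gives a stopping set with $s=2^{-j}$. In all the examples $B=1$.

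\paragraph{The factor $Z_\cS^2$.}
Let $s=1/2$, $f\equiv1$, $R=1$ and $\epsilon=Z_\cS$. The error $Z_\cS|\xi-2|$ is at least $\epsilon$ with probability $3/4$. However, \eqref{eq:alpha} gives $\alpha=5/Z_\cS^2$, which tends to $0$ as $M$ grows.

\paragraph{The factor $n$.}
Keep $s=1/2$, and let $f(\bx)$ be the unit vector indexed by $\bx$. Then $n=M$ and $F(f)=(1,\ldots,1)$. With $R=M/4$ we have $Z_\cS/R=2$, so every coordinate of $\hat F$ is an even integer. Hence $\Vert\hat F-F(f)\Vert_1\ge M$ with probability one. For $\epsilon=M$, however, $\alpha=20/M^3=5/(nZ_\cS^2)$.

\paragraph{The factor $2$.}
Let the MC make a sweep with probability $\delta\in(0,1]$ and otherwise stay where it is. Its gap is $\delta$, and the mean time to reach $\cS$ from any outside state is $1/(s\delta)$. So \eqref{eq:hit} is an equality, and
\[
\EE[\xi^2]=\beta,\qquad \var(\xi)=\frac{(1-s)(2-\delta)}{s^2\delta}.
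\]
At $s=\delta=1/4$ the variance is $84$, while $1/(s^2\delta)+1=65$. Letting $s,\delta\to0$ shows that $2$ is the best constant for the variance, and hence the best that Chebyshev's inequality can give. We do not decide whether another argument could lower it to $1$ in the tail bound itself.

\paragraph{Discarded tours.}
Return to the plain sweep with $f\equiv1$, and put $q=p(\xi>K)=(1-s)^K$. Since $\EE[\xi\mid\xi>K]=K+1/s$, the bias of $\hat F^{(K,R)}$ has size $Z_\cS Kq/(1-q)$. The printed bound is $1+q/s$. For $K=1/s=8$, the bias exceeds $4.1\,Z_\cS$ and the printed bound is below $3.8$. The bound therefore fails even after multiplication by $Z_\cS$.

\section{Conclusions}
The MCLV guarantees follow from one shift of a stationary path and one use of the definition of the spectral gap. The argument supplies the factors missing from the published error bounds, and it covers the non-reversible Gibbs sweep used to train RBMs.

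\section{Appendix}
\subsection{Proof of Theorem~\ref{t:main}}
\begin{proof}
Since $\Omega$ is finite and $P$ is irreducible, there is $c>0$ such that, from any state, the MC visits $\cS$ within the next $|\Omega|$ steps with probability at least $c$. From any start, therefore, $\xi>j|\Omega|$ has probability at most $(1-c)^j$. So $\Kd$ is almost surely finite. As $\Vert Y\Vert_1\le B\xi$, all expectations below are finite.

\paragraph{The mean.}
Under $\EE_\pi$, the triples $(I,\xi,Y)$ and $(I',\xi',Y')$ have the same law. By \eqref{eq:shift},
\begin{equation}\label{eq:mean}
s\,\EE[Y]=\EE_\pi[Y-IY]=\EE_\pi[Y-I'Y']=\pi(f).
\end{equation}
Multiplying by $Z$ gives $\EE[Z_\cS Y]=F(f)$. The estimator $\hat F$ is the average of $R$ independent copies of $Z_\cS Y$. It is thus unbiased, and it is consistent by the strong law.

\paragraph{The square.}
Put $\mu=\EE_\pi[I\xi]>0$. Since $\xi=1+I'\xi'$, the same computation gives
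\begin{equation}\label{eq:second}
s\,\EE[\xi^2]=\EE_\pi[\xi^2-(I\xi)^2]=\EE_\pi[\xi^2-(I'\xi')^2]=1+2\mu .
\end{equation}

\paragraph{The conditional mean.}
Let $u(\bx)=\EE_\pi[I\xi\mid\bX(1)=\bx]$, so that $\pi(u)=\mu$. On $\cS$ we have $u=0$. Outside $\cS$, \eqref{eq:shift} and the Markov property give $u=1+Pu$. Hence $u\,(u-Pu)=u$ everywhere. Because $u$ vanishes on $\cS$, Cauchy--Schwarz gives $\mu^2\le(1-s)\,\pi(u^2)$. Taking $g=u$ in \eqref{eq:gap},
\begin{equation}\label{eq:hit}
\mu\ge\delta\big(\pi(u^2)-\mu^2\big)\ge\frac{\delta s}{1-s}\,\mu^2,
\qquad\text{so}\qquad \mu\le\frac{1-s}{s\delta}.
\end{equation}
Substituting into \eqref{eq:second} gives $\EE[\xi^2]\le\beta$. Also $\beta\le2/(s^2\delta)$, because $\delta\le2$. This proves \eqref{eq:beta}.

\paragraph{The error bound.}
By independence of the tours, and since $\Vert Y\Vert_2\le\Vert Y\Vert_1\le B\xi$,
\[
\EE\Vert\hat F-F(f)\Vert_2^2=\frac{Z_\cS^2}{R}\Big(\EE\Vert Y\Vert_2^2-\Vert\EE Y\Vert_2^2\Big)\le\frac{Z_\cS^2B^2\beta}{R}.
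\]
Markov's inequality gives the Euclidean tail bound, and $\Vert\cdot\Vert_1^2\le n\Vert\cdot\Vert_2^2$ gives \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:K}}
\begin{proof}
Note that $\Delta_K=\EE[\xi-\min(\xi,K)]=\EE[(\xi-K)^+]$. Let $y=\EE[Y\mid\xi\le K]$, so that $\Vert y\Vert_1\le BK$. The tours are independent, so given any nonempty value of $\mathcal C$, each $Y^{(r)}$ with $r\in\mathcal C$ has mean $y$. The conditional mean of the estimator is therefore $Z_\cS y$, whereas $F(f)=Z_\cS\EE[Y]$ by \eqref{eq:mean}. Now
\[
\Vert\EE[Y]-y\Vert_1=\big\Vert\EE[(Y-y)\one\{\xi>K\}]\big\Vert_1
\le B\,\EE[(\xi+K)\one\{\xi>K\}]=B\big(\Delta_K+2K\,p(\xi>K)\big).
\]
For the second claim, cutting a tour after $K$ terms changes $Y$ by at most $B(\xi-K)^+$ in norm, and this has mean $B\Delta_K$.
\end{proof}

\end{document}
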